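# Posted prices are optimal robust trading mechanisms under monotone hazard rates

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical argument for posted prices in bilateral trade takes dominant strategies as the definition of robustness. This restriction is removed here. A planner who does not know the traders' beliefs may use any mechanism with bounded payments and no deficit, and maximizes the traders' expected surplus. Under the planner's prior, valuations are independent, with positive, locally absolutely continuous densities on a common bounded interval. When both hazard rates are monotone, explicit beliefs are constructed under which no Bayesian incentive compatible, interim individually rational mechanism outperforms the best posted price. These beliefs are not required to come from a common prior. No finite game guarantees more in undominated strategies either. The hazard rate condition is sharp. For a one-parameter family of classes allowing heavier buyer tails, the largest possible improvement over posted prices is computed exactly. It exceeds one for arbitrarily small violations of the condition, equals 4/3 at a critical parameter, and is unbounded beyond it, although all these priors are regular.

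**Keywords** Mechanism design · Bilateral trade · Robustness · Posted prices · Duality · Monotone hazard rate

## 1 Introduction and background

The rules under which a good changes hands are usually fixed before anyone knows what the seller and the buyer believe about each other. The optimal mechanism of Myerson and Satterthwaite (1983) depends on those beliefs. Hagerty and Rogerson (1987) therefore asked for dominant strategies, ex-post individual rationality and budget balance, and found that essentially only posted prices remain; see also Čopič and Ponsatí (2016). Pınar (2018) treated discrete valuations by network duality. With payments given by path lengths in the incentive network, he obtained a simplex whose non-zero vertices are posted prices.

These results leave the motivating question open. A planner who does not know the beliefs needs a mechanism that performs well whatever they are, and it is immaterial whether the traders have dominant strategies. Under budget balance the two requirements differ (Bergemann and Morris 2005; Börgers and Smith 2012). Is a posted price still the planner's best choice when dominant strategies are not imposed?

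We answer this question in the continuous model of Hagerty and Rogerson, for a planner whose prior is independent and who maximizes the traders' expected surplus. There are three results.

1. Under monotone hazard rates the answer is yes (Theorem 1). There are beliefs under which the best posted price is optimal among all Bayesian mechanisms with bounded payments and no deficit. This is so even if the planner knows these beliefs, selects the equilibrium, and needs only interim participation. The hypothesis holds for log-concave densities (Bagnoli and Bergstrom 2005).
2. For a family of classes with heavier buyer tails we find the exact worst-case ratio between the robust optimum and the best posted price (Theorem 2). The conclusion of Theorem 1 fails under arbitrarily small relaxations of the hazard rate condition. It can fail by an unbounded factor when virtual valuations are merely increasing.
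3. Under monotone hazard rates, an intermediary who keeps part of the payment cannot raise the traders' surplus above that of the best posted price, even with a randomized dominant strategy mechanism (Corollary 1).

The closest earlier work is Yamashita (2015). He bounded what can be guaranteed in undominated strategies by an inequality version of the envelope conditions, using a chain argument that we borrow. Under budget balance, he proved that a posted price is optimal when the density-weighted surplus is monotone in the valuations. He also showed that a mechanism with two prices can do better for other priors. His condition allows correlation, but it fails for ordinary bell-shaped densities such as Beta(2,2).

Reading dual multipliers as beliefs is due to Chung and Ely (2007), who justified dominant strategies in revenue-maximizing auctions; see also Chen and Li (2018). Their arguments choose the payments of different agents separately, which a budget constraint forbids. The network view of incentive constraints is developed in Vohra (2011). Our main new ingredient is an explicit dual solution, obtained by comparing the prior with a reference prior under which all prices are equally good.

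When the buyer may pay more than the seller receives, Drexl and Kleiner (2015) proved that posted prices remain optimal among deterministic dominant strategy mechanisms. Schwartz and Wen (2018) showed that this can fail with partial trade. Babaioff et al. (2026) showed that randomized dominant strategy mechanisms which burn money can be unboundedly better for the traders, even with independent valuations. The games of Sect. 4 extend Yamashita's two prices to a ladder with geometric trade probabilities, as in the construction of Babaioff et al., but they burn no money.

Section 2 sets up the planner's problem. Section 3 derives the dual problem and solves it under monotone hazard rates. Section 4 treats heavier tails, and Sect. 5 mediated trade.

## 2 Initial formulation

The seller's valuation $s$ and the buyer's valuation $b$ lie in $T=[0,1]$. Under the planner's prior they are independent, with densities $f$ and $h$. Throughout, these are positive and locally absolutely continuous on $(0,1)$, and statements about derivatives hold almost everywhere. Put $\Delta=b-s$ and

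$$F(s)=\int_0^s f,\qquad I(s)=\int_0^s F,\qquad G(b)=\int_b^1 h,\qquad J(b)=\int_b^1 G .$$

The prior has *monotone hazard rates* (MHR) if $F/f$ is non-decreasing and $G/h$ is non-increasing.

An *outcome* consists of a probability of trade $p\in[0,1]$, a payment $x$ by the buyer and a receipt $y\le x$ for the seller. A *mechanism* is a bounded Borel map from $T^2$ to outcomes. The utilities $U_1=y-sp$ and $U_2=bp-x$ satisfy

$$U_1+U_2\le \Delta p. \tag{1}$$

The planner maximizes the *surplus* $\iint (U_1+U_2)fh$. Under budget balance ($x=y$) this is the expected gain from trade.

A posted price $r$ has surplus $\Pi(r)=F(r)J(r)+I(r)G(r)$. Let $\Pi^*$ be the maximum, and from now on let $r$ be a maximizer. It is interior and $\Pi'=fJ-hI$, so

$$I(r)/f(r)=J(r)/h(r). \tag{2}$$

We formulate the robust design problem in two ways.

*Unknown beliefs.* A *belief system* is a pair of Borel kernels $\pi_1(db\mid s)$ and $\pi_2(ds\mid b)$. As in Chung and Ely (2007), no common prior is imposed. A mechanism is *feasible* for these beliefs if it is Bayesian incentive compatible and interim individually rational. For the buyer this means that, for all $b,b'$,

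$$\int \big[U_2(s,b)-U_2(s,b')-(b-b')p(s,b')\big]\pi_2(ds\mid b)\ge0,\qquad \int U_2(s,b)\,\pi_2(ds\mid b)\ge 0, \tag{3}$$

and the seller's conditions are symmetric. Let $V_B$ be the infimum over belief systems of the supremum of the surplus over feasible mechanisms. By the revelation principle, $V_B$ bounds what a planner can secure in equilibrium against all beliefs, even if the game is chosen after the beliefs are known.

*Undominated play.* A *finite game* gives each trader finitely many actions and assigns an outcome to each pair of actions. Each trader has an action, walking away, which ensures that there is no trade and that his or her own transfer is zero. At each $(s,b)$, take the least value of $U_1+U_2$ over pairs of actions that are not weakly dominated for these valuations. The *guarantee* of the game is the expectation of this value under the prior. Let $V_U$ be the supremum of the guarantees of finite games.

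Posted prices are available in both problems, so $V_B\ge\Pi^*$ and $V_U\ge\Pi^*$.

A common increasing affine change of the valuations multiplies $V_B$, $V_U$ and $\Pi^*$ by the same factor. So does multiplying $f$ or $h$ by a positive constant. We use both normalizations freely. Thus $T$ may become another compact interval, and densities need not integrate to one.

## 3 The dual problem and its solution

**Theorem 1** *If the prior has monotone hazard rates, then $V_B=V_U=\Pi^*$. Moreover, there is a belief system with full support under which every feasible mechanism has surplus at most $\Pi^*$. Equality forces $p=\mathbf 1\{s<r<b\}$ almost everywhere.*

The proof has three ingredients. The first is a dual bound valid for every prior. Write $D=-\partial_s\partial_b$. Call $A$ a *potential* if it is non-decreasing in $s$, non-increasing in $b$, and of the form $A(s,b)=\int_0^s\int_b^1k$ with $k=DA$ integrable. Define

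$$\nu=\Delta(fh+k)-A_s+A_b=\Delta fh+D(\Delta A). \tag{4}$$

**Proposition 1** *For every potential $A$ there is a belief system under which every feasible mechanism has surplus at most $\iint_{\Delta>0}\nu^+$. The same number bounds the guarantee of every finite game.*

*Proof* Let

$$\eta=\max\{-(fh+k),0\}+\mathbf 1\{\Delta<0\},\qquad \omega=fh+k+\eta\ge0,$$

and define

$$\lambda(s,b)=\int_b^1(k+\eta)(s,t)\,dt,\qquad \mu(s,b)=\int_0^s(k+\eta)(t,b)\,dt .$$

Then $\lambda\ge A_s\ge0$ and $\mu\ge-A_b\ge0$. These functions are flows along the buyer's and the seller's incentive constraints. Give buyer $b$ the belief with density proportional to $\lambda(\cdot,b)$, and seller $s$ the belief with density proportional to $\mu(s,\cdot)$. Use the uniform belief when the total mass is zero.

Take a feasible mechanism and $\delta>0$. Extend all functions by zero outside $T^2$. Apply incentive compatibility in (3) if $b\ge\delta$, and individual rationality if $b<\delta$. In both cases

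$$\int\lambda(s,b)\big[U_2(s,b)-U_2(s,b-\delta)-\delta p(s,b-\delta)\big]ds\ge0. \tag{5}$$

Integrating over $b$ and shifting the variable gives

$$\iint_{T^2}\frac{\lambda(s,b)-\lambda(s,b+\delta)}{\delta}\,U_2(s,b)\ \ge\ \iint_{T^2}\lambda(s,b+\delta)\,p(s,b).$$

The difference quotient is an average of translates of $k+\eta$, so it tends to $k+\eta$ in $L^1$ as $\delta\to0$. Also $\lambda(s,b+\delta)\to\lambda(s,b)$ in $L^1$. The seller is treated in the same way, using the report $s+\delta$. Hence

$$\iint(k+\eta)U_2\ge\iint\lambda p-o(1),\qquad \iint(k+\eta)U_1\ge\iint\mu p-o(1),$$

with errors that are uniform over mechanisms whose utilities have a common bound. By these inequalities, (1) and $\omega\ge0$,

$$\iint(U_1+U_2)fh\le\iint\big[\omega(U_1+U_2)-(\lambda+\mu)p\big]+o(1)\le\iint c\,p+o(1), \tag{6}$$

where $c=\Delta\omega-\lambda-\mu$. The coefficient $c$ satisfies

$$\begin{cases}c<0&\text{if }\Delta<0,\\ c=-\lambda-\mu\le0&\text{if }\Delta>0,\ \omega=0,\\ c\le\nu&\text{if }\Delta>0,\ \omega>0.\end{cases} \tag{7}$$

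Indeed, $\omega\ge1$ in the first case and $\omega=fh+k$ in the last. Letting $\delta\to0$ proves the first assertion.

For a finite game we use the chain argument of Yamashita (2015). By finiteness, every action either is undominated or is weakly dominated by an undominated action. Assign to each $b<\delta$ an undominated action that is at least as good for $b$ as walking away, against every action of the seller. Assign to each $b\ge\delta$ an undominated action that is, in the same sense, at least as good for $b$ as the action assigned to $b-\delta$. Always taking the first eligible action in a fixed order makes the assignment Borel. Proceed symmetrically for the seller.

For the resulting mechanism, the bracket in (5) and its counterpart for the seller are pointwise non-negative. Its utilities are bounded independently of $\delta$, and its surplus is at least the guarantee of the game. So (6) and (7) apply again, and we let $\delta\to0$. □

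We build the potential from smooth *reference densities* $f_0,h_0$, each positive on an open interval containing $r$. The functions $F_0,I_0$ are integrated from the left end of that interval and $G_0,J_0$ up to the right end. They are assumed finite. Put $u=r-s$ and $v=b-r$, so that $\Delta=u+v$, and let

$$P=uF+I,\qquad R=vG+J,$$

with $P_0,R_0$ defined likewise. Then $P'=uf$ and $R'=-vh$. The second ingredient compares one trader's distribution with the reference.

**Lemma 1** *Write $\iota=G/h$ and $m=J/G$, and define $\iota_0,m_0$ likewise. Let $-1\le\sigma<1$, and suppose that*

$$\iota'\le\sigma,\qquad \iota_0'=\sigma,\qquad m_0=\frac{\iota_0}{1-\sigma},\qquad h(r)=h_0(r),\qquad J(r)=J_0(r).$$

*Then $m(r)\le m_0(r)$. Where both densities are positive, $h\le h_0$ to the left of $r$, and $(R/R_0)'\le0$ to the right of $r$. The last inequality is strict if $\sigma=0$.*

*Proof* We have

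$$J(b)=\int_b^1\iota h\le\int_b^1\big(\iota(b)+\sigma(t-b)\big)h(t)\,dt=\iota(b)G(b)+\sigma J(b),$$

so $m\le\iota/(1-\sigma)$. At $r$ we have $\iota m=J/h=\iota_0m_0=(1-\sigma)m_0^2$. It follows that $m(r)\le m_0(r)$ and $\iota(r)\ge\iota_0(r)$.

To the left of $r$, the slope condition gives $\iota\ge\iota_0$. Since $1+\sigma\ge0$,

$$(\log h)'=-\frac{1+\iota'}{\iota}\ge-\frac{1+\sigma}{\iota_0}=(\log h_0)'.$$

The densities agree at $r$, so $h\le h_0$ there.

To the right of $r$ we have $m'=m/\iota-1\le\sigma/(1-\sigma)=m_0'$, and hence $m\le m_0$. Let $Z=R/h=\iota(v+m)$ and $Z_0=R_0/h_0$. These agree at $r$, and

$$Z'=\iota'(v+m)+m\le\sigma v+(1+\sigma)m\le\sigma v+(1+\sigma)m_0=Z_0'.$$

Thus $Z\le Z_0$, and $(\log R)'=-v/Z\le-v/Z_0=(\log R_0)'$.

Finally let $\sigma=0$. Equality $m(r)=\iota(r)$ would make $\iota$ constant to the right of $r$, and then $G$ could not vanish at the end of $T$. So $m(r)<m_0(r)$. This gives $m<m_0$, and therefore $Z<Z_0$, to the right of $r$. □

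Reflecting the valuation axis gives the seller's version. Its slope hypothesis is $(F/f)'\ge-\sigma$. It yields $I(r)/F(r)\le I_0(r)/F_0(r)$, together with $f\le f_0$ to the right of $r$ and $(P/P_0)'\ge0$ to the left.

Suppose now that Lemma 1 applies to both traders, possibly with different values of $\sigma$, and that both reference intervals contain $T$. Define

$$\alpha(s)=\begin{cases}P/P_0,&s\le r,\\1,&s\ge r,\end{cases}\qquad\qquad \beta(b)=\begin{cases}1,&b\le r,\\R/R_0,&b\ge r.\end{cases}$$

Both functions are absolutely continuous. Across $T$, $\alpha$ rises from 0 to 1 and $\beta$ falls from 1 to 0. Write $\dot\alpha=\alpha'\ge0$ and $\dot\beta=-\beta'\ge0$. Then $\dot\alpha\dot\beta$ is a probability density on the trading region $Q=\{s<r<b\}$. Let

$$W_0(s,b)=\iint_{s'<s,\ b'>b}(b'-s')f_0(s')h_0(b')=\Delta F_0G_0+F_0J_0+I_0G_0 .$$

The third ingredient is a function whose sign singles out $Q$.

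**Lemma 2** *Under these assumptions, $\kappa=\Delta fh-D(\alpha\beta W_0)$ is non-negative on $Q$ and non-positive on the rest of $\{\Delta>0\}$. The latter inequality is strict if $\sigma=0$ for both traders. Moreover,*

$$\iint_Q\kappa=\Pi^*-W_0(r,r). \tag{8}$$

*Proof* Differentiating $P=\alpha P_0$ and $R=\beta R_0$ gives

$$f=\alpha f_0+\dot\alpha\Big(F_0+\frac{I_0}{u}\Big)\quad(s<r),\qquad h=\beta h_0+\dot\beta\Big(G_0+\frac{J_0}{v}\Big)\quad(b>r).$$

By the product rule,

$$D(\alpha\beta W_0)=\alpha\beta\,\Delta f_0h_0+\alpha\dot\beta f_0(\Delta G_0+J_0)+\dot\alpha\beta h_0(\Delta F_0+I_0)+\dot\alpha\dot\beta W_0 .$$

On $Q$ we therefore have

$$\kappa=\alpha\dot\beta f_0J_0\frac uv+\dot\alpha\beta h_0I_0\frac vu+\dot\alpha\dot\beta\Big[F_0J_0\frac uv+I_0G_0\frac vu+I_0J_0\frac{\Delta}{uv}\Big]\ge0 .$$

If $r<s<b$, then $\alpha=1$, $\dot\alpha=0$, $f\le f_0$ and $u<0<v$. The same computation gives $\kappa\le\dot\beta f_0J_0\,u/v\le0$. By Lemma 1 this is strict when $\sigma=0$. The case $s<b<r$ is symmetric.

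Finally, $\alpha\beta W_0$ vanishes when $s$ is lowest or $b$ is highest. Hence $\iint_QD(\alpha\beta W_0)=W_0(r,r)$, which proves (8). □

*Proof of Theorem 1* By (2), we may translate and rescale the valuations so that $r=0$ and $I/f=J/h=1$ at $r$. Rescale the densities so that $f(0)=h(0)=1$. On the real line take

$$f_0(s)=e^{s},\qquad h_0(b)=e^{-b},\qquad\text{so that}\qquad W_0=(\Delta+2)e^{-\Delta}.$$

By MHR, Lemma 1 applies to both traders with $\sigma=0$. Set $\Xi(\Delta)=1$ for $\Delta\le0$, and

$$\Xi(\Delta)=\frac{2-(\Delta+2)e^{-\Delta}}{\Delta}=\int_0^1(1+t\Delta)e^{-t\Delta}\,dt\qquad(\Delta>0).$$

For $\Delta>0$ we have $\Xi'(\Delta)=-\Delta\int_0^1t^2e^{-t\Delta}dt<0$. Thus $\Xi$ is positive and non-increasing, with a Lipschitz derivative. It follows that

$$A(s,b)=\alpha(s)\,\beta(b)\,\Xi(b-s) \tag{9}$$

is a potential.

On $\{\Delta>0\}$ we have $\Delta A=\alpha\beta(2-W_0)$, so (4) becomes $\nu=\kappa+2\dot\alpha\dot\beta$. By Lemmas 1 and 2, $\nu$ is positive on $Q$ and negative on the rest of $\{\Delta>0\}$. By (8),

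$$\iint_{\Delta>0}\nu^+=(\Pi^*-2)+2=\Pi^*.$$

Proposition 1 now supplies the beliefs and gives $V_B=V_U=\Pi^*$.

Both $\lambda$ and $\mu$ are positive in the interior of $T^2$ off the diagonal. For $\Delta>0$ this follows from $\Xi'<0$, and for $\Delta<0$ from the indicator in $\eta$. So the beliefs have full support. By (7), $c<0$ almost everywhere outside $Q$, while on $Q$ we have $c\le\nu$ and $\nu>0$. By (6), a feasible mechanism with surplus $\Pi^*=\iint_Q\nu$ must have $p=\mathbf 1_Q$ almost everywhere. □

For example, the uniform prior has $\Pi^*=1/8$, whereas the Myerson–Satterthwaite mechanism achieves $9/64$ when the traders share the prior. After normalization, $T=[-\sqrt2,\sqrt2]$ and $\beta=(1-v^2/2)e^v/(1+v)$ for $v\ge0$, with $\alpha$ its mirror image. Under the beliefs generated by (9), none of the difference between $1/8$ and $9/64$ can be recovered.

## 4 Priors with heavier tails

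For $a>0$, let $\mathcal C_a$ be the class of priors, as in Sect. 2, that satisfy

$$(F/f)'\ge\frac1a,\qquad (G/h)'\le\frac1{a+1}. \tag{10}$$

Equivalently, the buyer's virtual valuation $b-G/h$ has slope at least $a/(a+1)$, and the seller's virtual valuation $s+F/f$ has slope at least the reciprocal. All these priors are regular, and the seller's hazard rate is monotone. Setting $a=\infty$ in (10) gives MHR.

**Theorem 2** *Let $V$ be either $V_B$ or $V_U$. For $a\ge1$, with the convention $0^0=1$,*

$$\sup_{\mathcal C_a}\frac V{\Pi^*}=C(a):=\Big(1-\frac1{a^2}\Big)^{a-1}\Big(1+\frac1a\Big)^2\,\frac{2a-1}{2a+1}>1 .$$

*For $0<a<1$ the supremum is infinite. In both cases it is approached by budget balanced finite games in which undominated play is ex-post individually rational.*

*Proof* On $(0,\infty)$ take $f_0(s)=s^{a-1}$ and $h_0(b)=b^{-a-2}$. Then $W_0(s,b)=W(s/b)$, where

$$W(z)=\frac{z^a}{a^2}-\frac{z^{a+1}}{(a+1)^2},\qquad W''(z)=z^{a-2}\Big(\frac{a-1}a-\frac{az}{a+1}\Big).$$

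Let $E(z)=W(z)+(1-z)W'(z)$, so that $E'=(1-z)W''$. If $a<1$, then $E(z)\to\infty$ as $z\to0$. If $a\ge1$, then $E$ attains its maximum over $[0,1]$ at $z_*=1-a^{-2}$ and decreases strictly on $[z_*,1]$. Substitution gives

$$E_*:=E(z_*)=z_*^{\,a-1}\,\frac{2a-1}{a^4},\qquad E(1)=W(1)=\frac{2a+1}{a^2(a+1)^2}.$$

Hence $C(a)=E_*/W(1)>1$.

*Upper bound.* Let $a\ge1$. By Proposition 1 it suffices to show that $\inf_A\iint_{\Delta>0}\nu^+\le C(a)\Pi^*$. Both sides are continuous in $fh$ with respect to the $L^1$ norm. The seller's condition in (10) says that $F^{1/a}$ is concave. Replacing $F$ by $(F^{1/a}-\varepsilon F^{2/a})^a$ and letting $\varepsilon\to0$, we may assume that $F^{1/a}$ is strictly concave.

Using (2), normalize so that

$$r=1,\qquad f(1)=h(1)=1,\qquad I(1)=J(1)=\frac1{a(a+1)}.$$

These values agree with those of the reference densities. Lemma 1 applies to the buyer with $\sigma=1/(a+1)$ and to the seller with $\sigma=-1/a\ge-1$.

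Let $\ell$ be the left end of the normalized interval $T$. Strict concavity gives $I(1)/F(1)>(1-\ell)/(a+1)$, while Lemma 1 gives $I(1)/F(1)\le1/(a+1)$. Thus $\ell>0$, so $T\subset(0,\infty)$ and Lemma 2 applies.

Define

$$\chi(z)=\begin{cases}\dfrac{E_*-W(z)}{1-z},&0<z\le z_*,\\[2mm] W'(z_*),&z\ge z_*,\end{cases}\qquad\qquad A(s,b)=\alpha(s)\beta(b)\,\frac{\chi(s/b)}b .$$

The two branches agree at $z_*$. On the first, $\chi'=(E_*-E)/(1-z)^2$, which is non-negative and vanishes at $z_*$. So $\chi$ is positive and non-decreasing, with a locally Lipschitz derivative. Therefore $A$ is a potential.

On $\{\Delta>0\}$ we have $\Delta A=\alpha\beta\,(\psi(z)-W_0)$, where $z=s/b$ and $\psi=W+(1-z)\chi$. The function $\psi$ equals $E_*$ up to $z_*$. On $[z_*,1]$ it satisfies $\psi'=W'-W'(z_*)\le0$ and $\psi''=W''\le0$. Consequently

$$D(\alpha\beta\psi)=\alpha\beta\,\frac{\psi'+z\psi''}{b^2}+\alpha\dot\beta\,\frac{\psi'}b+\dot\alpha\beta\,\frac{z\psi'}b+\dot\alpha\dot\beta\,\psi\ \le\ E_*\dot\alpha\dot\beta .$$

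Thus $\nu\le\kappa+E_*\dot\alpha\dot\beta$ on $\{\Delta>0\}$. Lemma 2 gives $\Pi^*\ge W(1)$, and

$$\iint_{\Delta>0}\nu^+\le\Pi^*-W(1)+E_*=\Pi^*+(C(a)-1)W(1)\le C(a)\Pi^*.$$

*Lower bound.* Let $a>0$. On $[0,1]$ take $f(s)=s^{a-1}$ and $h(b)=(b+\varepsilon)^{-a-2}$. Then

$$\frac Ff=\frac sa,\qquad \frac Gh=\frac{(b+\varepsilon)-(b+\varepsilon)^{a+2}(1+\varepsilon)^{-a-1}}{a+1},$$

so the prior belongs to $\mathcal C_a$. Since $fh\le f_0h_0$, we have $\Pi^*\le W(1)$.

Fix $z,\theta\in(0,1)$, $\tau\in(0,z)$ and a positive integer $N$. For $n=0,\dots,N$ put

$$r_n=\tau\theta^n,\qquad b_n=\frac{r_n}z,\qquad q_n=\gamma^n,\qquad\text{where }\ \gamma=\frac{1-z}{1-\theta z}<1.$$

Each trader simultaneously names one of the prices $r_n$ or walks away. If the buyer names $r_n$ and the seller names a price not above it, they trade with probability $q_n$ at price $r_n$. Otherwise nothing happens.

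For $s\notin\{r_0,\dots,r_N\}$, the seller's only undominated action accepts exactly the offers above $s$. For the buyer, offers above $b$ are dominated by walking away. So undominated play is ex-post individually rational. Moreover,

$$q_n(b-r_n)-q_{n+1}(b-r_{n+1})=q_n(1-\gamma)(b-b_n).$$

A higher offer is accepted whenever a lower one is. Hence, for $b>b_n$, the offer $r_n$ dominates every lower offer and also walking away. If in addition $s<r_n$, undominated play gives trade with probability at least $q_n$.

With $b_{-1}=1$, the guarantee is therefore at least

$$\sum_{n=0}^Nq_n\int_{b_n}^{b_{n-1}}\!\!\int_0^{r_n}\Delta fh\,ds\,db .$$

This is also a lower bound on $V_B$. Indeed, under any beliefs, a dominant action for the seller and an undominated best reply for the buyer form an equilibrium, and hence induce a feasible mechanism.

As $\varepsilon\to0$ the sum tends to

$$W(z)-W(\tau)+\big(W(z)-W(\theta z)\big)\sum_{n=1}^N\gamma^n .$$

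We have $\gamma/(1-\gamma)=(1-z)/(z-\theta z)$. Letting $\tau\to0$, then $N\to\infty$, then $\theta\to1$, we obtain $E(z)$. So the supremum of $V/\Pi^*$ is at least $E(z)/W(1)$ for every $z\in(0,1)$. This proves both cases. □

For instance, $C(2)=81/80$ and $C(1)=4/3$. Since $C(a)>1$ for every finite $a\ge 1$, the hypothesis $(G/h)'\le0$ of Theorem 1 cannot be replaced by $(G/h)'\le\sigma$ for any $\sigma>0$. For $\sigma>1/2$, posted prices need not secure any fixed fraction of the robust optimum. By reflection, the same statements hold with the roles of the traders exchanged.

## 5 Mediated trade

Consider finally the mechanisms of Pınar (2018, Sect. 5), in which truthful reporting is dominant and an intermediary keeps $x-y\ge0$. We allow randomization, with incentives evaluated in expectation, and we do not count the intermediary's share as surplus.

**Corollary 1** *Under monotone hazard rates, no dominant strategy incentive compatible, ex-post individually rational mechanism without a deficit gives the traders a larger expected surplus than the best posted price. On $\mathcal C_a$ with $a\ge1$, no such mechanism gives them more than $C(a)\Pi^*$.*

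*Proof* Ex-post individual rationality gives $0\le y\le x\le1$, so payments are bounded. The mechanism is feasible for every belief system, and its surplus is therefore at most $V_B$. Apply Theorems 1 and 2. □

Thus, under MHR, the bilateral trade result of Drexl and Kleiner (2015) extends to randomized mechanisms, and the gains from money burning found by Babaioff et al. (2026) disappear.

## 6 Concluding remarks

For independent priors with monotone hazard rates, the optimality of posted prices follows from ignorance of the traders' beliefs, and dominant strategies need not be assumed. With heavier tails that assumption is a real restriction. On the classes $\mathcal C_a$, its largest cost is approached by a game in which higher offers are carried out with higher probability.

The optimality proved here is of the worst-case kind, so it is compatible with other mechanisms doing better under particular beliefs (Börgers and Smith 2012). The proofs do not cover a planner who is certain that the traders share his or her prior, finite type spaces, or more than two traders. The robust optimum for an arbitrary prior also remains to be found.
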